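\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iso}{\operatorname{iso}}

\title{CSMA with Collisions:\\ Worst-Case Weight Loss and Mixing at Fixed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Queue-based carrier sense multiple access (CSMA) algorithms \cite{RSS09} rest on a Markov chain that, with the node weights held fixed, settles on schedules of nearly maximum weight. Shah and Shin \cite{SS10} carried this idea to slotted time with collisions. For a class of chains containing their algorithm, they bounded the stationary loss of weight on $n$ nodes by $O(n2^n)$ and the relaxation time by $2^{O(n2^n)}W_{\max}^{4n}$.

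We determine how large these quantities can be. For the whole class, the loss is $O(n^2m)$ on graphs with at most $m$ maximal independent sets, and hence $O(n^23^{n/3})$ on all graphs. For $4\le m\le 2^{n/4}$ the order $n^2m$ is attained, by chains whose transition factors depend on the current schedule. The relaxation time is at most $2^{O(n)}W_{\max}^{\lfloor n/2\rfloor}$, and the exponent is optimal. For the algorithm itself we find the worst-case loss exactly, using a stationary law of the kind found by Jiang and Walrand \cite{JW}. It equals $n\log4-\log n+O(1)$. In contrast, letting one node win its collisions with one neighbor can raise the loss to $2^{\Omega(n)}$, even at maximum degree nine.

All results concern fixed weights, and no claim is made about the queueing process. As a function of $n$ alone, the exponential growth rate of the worst loss in the class is shown only to lie between $2^{1/3}$ and $3^{1/3}$.
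\end{abstract}

\section{Setup}

The network consists of $n$ queues, which are the nodes of an interference graph $G=(V,E)$. Time is slotted, and a successful transmission serves one packet.

\subsection{Scheduling constraints}

The nodes that transmit successfully in slot $t$ form an independent set $\sigma(t)$. Let $\cI$ be the family of independent sets of $G$, and let $\cM\subset\cI$ consist of those that are maximal under inclusion. Put
\[
N=|\cI|,\qquad m=|\cM|,\qquad \alpha=\max_{\sigma\in\cI}|\sigma|.
\]
Then $N\le2^n$, and $m\le3^{n/3}$ by the theorem of Moon and Moser \cite{MM}. For $S\subset V$, let $\Gamma(S)$ be the set of nodes with a neighbor in $S$. The nodes of $F(S)=V\setminus(S\cup\Gamma(S))$ are called \emph{free}, and $\iso(S)=S\setminus\Gamma(S)$ is the set of isolated nodes of $S$.

\subsection{Capacity region and weight loss}

Node $i$ has a weight $W_i\ge1$. Write $W(S)=\prod_{i\in S}W_i$, $w(S)=\log W(S)$, $W_{\max}=\max_iW_i$ and $w^*=\max_{\sigma\in\cI}w(\sigma)$. Logarithms are natural. The \emph{weight loss} of a chain on $\cI$ with stationary distribution $\pi$ is
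\[
\Delta=w^*-\E_\pi[w(\sigma)].
\]
To see its role, let $\Lambda$ be the capacity region, that is, the convex hull of the indicator vectors of $\cI$. For arrival rates $\lambda\in(1-\varepsilon)\Lambda$,
\[
\E_\pi[w(\sigma)]-\sum_i\lambda_i\log W_i\ \ge\ \varepsilon w^*-\Delta .
\]
So weighted service exceeds weighted demand as soon as $w^*>\Delta/\varepsilon$.

\section{The algorithm}\label{sec:algo}

The algorithm of \cite{SS10} obtains the next schedule from the current schedule $\sigma$ as follows, all random choices being independent.
\begin{enumerate}
\item Each $i\in\sigma$ leaves with probability $1/(2W_i)$, and otherwise keeps transmitting.
\item The nodes of $\Gamma(\sigma)$ are silent.
\item Each node of $F(\sigma)$ attempts a transmission with probability $1/2$. It joins the schedule if it attempts and none of its neighbors does.
\end{enumerate}
In \cite{SS10} a node skips its update with probability $1/2$. We take this to mean that it keeps its status, as the transition law given there requires. This accounts for the factors $1/2$ above.

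In operation the weights are slowly varying functions of the queue sizes. The two results proved in \cite{SS10}, Lemmas 1 and 3 there, concern the chain with the weights held fixed. We work in the same setting.

\section{Properties of the algorithm}

Call $\sigma,\sigma'\in\cI$ \emph{compatible} if $\sigma\cup\sigma'\in\cI$. Let $\cP$ be the class of chains on $\cI$ that move only between compatible sets, with
\begin{equation}\label{eq:class}
P_{\sigma\sigma'}=\frac{p(\sigma,\sigma')}{Z_\sigma\,W(\sigma\setminus\sigma')},
\qquad 2^{-n}\le p(\sigma,\sigma')\le1
\end{equation}
for all compatible pairs, including $\sigma'=\sigma$. Here $Z_\sigma$ normalizes the row. This is the class of \cite{SS10}. There the factor $p$ is written as a function of $\sigma'\setminus\sigma$, but for the algorithm it depends on $\sigma$ too, so we allow this. Our upper bounds hold under either reading. Our lower bounds use the dependence on $\sigma$.

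As in \cite{SS10}, $P^*$ is the adjoint of $P$ in $L^2(\pi)$, and $\|P^*\|$ is its norm on functions of mean zero. We call $(1-\|P^*\|)^{-1}$ the \emph{relaxation time}. The table compares the upper bounds.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
 & in \cite{SS10} & here & Theorem\\ \hline
loss, class $\cP$ & $O(n2^n)$ & $O(n^2m)$, at most $O(n^23^{n/3})$ & \ref{thm:upper}, \ref{thm:lower}\\
relaxation time & $2^{4n(2^n+2)+2}W_{\max}^{4n}$ & $2^{6n+3}W_{\max}^{\lfloor n/2\rfloor}$ & \ref{thm:mix}, \ref{thm:algo}(c)\\
loss, algorithm & $O(n2^n)$ & $n\log4-\log n+O(1)$ & \ref{thm:algo}(b)\\ \hline
\end{tabular}
\end{center}

Shah, Shin and Tetali \cite{SST} later proved throughput optimality, without message passing, for a variant of the algorithm. Their stationary estimate has an error of order $n4^n$, and Proposition \ref{prop:sst} makes it linear. For parallel Glauber dynamics with collision-free data slots, Ghaderi and Srikant \cite{GS} bound the relaxation time by $64^nW_{\max}^{4n}/2$. The work closest to our treatment of the algorithm is \cite{JW}, which is discussed in Section \ref{sec:relation}.

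\subsection{The Markov chains \& their stationary distributions}

Call a chain on $\cI$ \emph{$K$-regular} if it moves only between compatible sets and
\[
K^{-1}\le P_{\sigma\sigma'}\,W(\sigma\setminus\sigma')\le K
\]
for all compatible $\sigma,\sigma'$. Such a chain is irreducible and aperiodic, because every state is compatible with $\emptyset$ and with itself. Since $2^{-n}\le Z_\sigma\le2^n$ in \eqref{eq:class}, every chain in $\cP$ is $4^n$-regular. Throughout we write
\[
\pi(\sigma)=h(\sigma)W(\sigma).
\]

We use two elementary tools. The first takes the place of the Gibbs variational principle used in \cite{SS10}.

\begin{proposition}\label{prop:loss}
Let $\pi(x)\propto h(x)e^{w(x)}$ on a finite set, with $h>0$. Let $M$ maximize $w$, and put $\Delta=w(M)-\E_\pi w$ and $B=\sum_{x\ne M}h(x)/h(M)$. Then $\Delta e^{\Delta+1}\le B$. In particular, $\Delta\le\log(1+B)$.
\end{proposition}

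\begin{proof}
Let $d_x=w(M)-w(x)$. By the definition of $\Delta$, we have $\sum_xh(x)e^{-d_x}(d_x-\Delta)=0$. Since $(d-\Delta)e^{-d}\le e^{-\Delta-1}$ for all real $d$,
\[
h(M)\Delta=\sum_{x\ne M}h(x)(d_x-\Delta)e^{-d_x}\le e^{-\Delta-1}\sum_{x\ne M}h(x).
\]
The last assertion follows from $e^\Delta-1\le\Delta e^\Delta$.
\end{proof}

The second tool is the Markov chain tree theorem \cite{AT}. Take a connected undirected graph on a set $\Omega\subset\cI$, and give each orientation $(x,y)$ of each edge a positive rate $a(x,y)/W(x\setminus y)$. A measure is \emph{invariant} if inflow equals outflow at every state. For example, $\pi$ is invariant for the off-diagonal entries of $P$. The theorem says that the invariant measure at $\sigma$ is proportional to the sum, over spanning trees $T$, of the product of the rates in $T_\sigma$, the orientation of $T$ towards $\sigma$.

Now $1/W(x\setminus y)=W(x\cap y)/W(x)$, and each $x\ne\sigma$ is the tail of exactly one edge of $T_\sigma$. So the invariant measure is $g(\sigma)W(\sigma)$, where
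\begin{equation}\label{eq:tree}
g(\sigma)\ \propto\ \sum_T\ \prod_{(x,y)\in T_\sigma}a(x,y)\,W(x\cap y).
\end{equation}
If $a_-\le a(x,y)\le a_+$ on all edges, then comparing the sums term by term gives
\begin{equation}\label{eq:ratio}
g(\sigma)/g(\sigma')\le(a_+/a_-)^{|\Omega|-1}.
\end{equation}
The bound $O(n2^n)$ of \cite{SS10} comes from this comparison with $\Omega=\cI$. We apply it instead to the chain watched on $\cM$. For this we must show that the excursions away from $\cM$ preserve the dependence on the weights.

\begin{theorem}\label{thm:upper}
For every graph, all weights $W_i\ge1$ and every $K$-regular chain,
\[
\Delta\le\bigl((\alpha+1)m+1\bigr)\log(K^2N).
\]
In particular, every chain in $\cP$ has $\Delta=O(n\alpha m)$. This is $O(n^2m)$, and hence $O(n^23^{n/3})$.
\end{theorem}

\begin{proof}
Put $J=K^2N$ and $\tau=\min\{t\ge1:\sigma(t)\in\cM\}$. Every state lies in a maximal set and moves to it with probability at least $1/K$. Hence $\E_x\tau\le K$ for all $x\in\cI$.

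For $D\subset x\in\cI$, let $q(x,D)$ be the probability, starting from $x$, that each node of $D$ is absent from at least one of $\sigma(1),\dots,\sigma(\tau)$. We claim that
\begin{equation}\label{eq:drop}
q(x,D)\le J^{|D|}/W(D).
\end{equation}
We use induction on $|D|$. The case $D=\emptyset$ is trivial. For $D\ne\emptyset$, let $t$ be the first time with $D\not\subset\sigma(t)$. The event requires $t\le\tau$. A state $z\supset D$ moves to a given $y\not\supset D$ with probability at most $K/W(z\setminus y)\le K/W(D\setminus y)$. After this move, the nodes of $D\cap y$ have yet to leave. The conditional probability that they all do so by time $\tau$ is at most $q(y,D\cap y)$. This also holds if $y\in\cM$, since the probability is then zero unless $D\cap y=\emptyset$. The event $\{\tau\ge t\}$ is determined by time $t-1$, so
\[
q(x,D)\le\sum_{t\ge1}\Pr\nolimits_x(\tau\ge t)\sum_{y\not\supset D}
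\frac{K}{W(D\setminus y)}\cdot\frac{J^{|D|-1}}{W(D\cap y)}
\le\frac{K^2NJ^{|D|-1}}{W(D)}.
\]
This proves \eqref{eq:drop}.

Let $\widetilde P_{MM'}=\Pr_M(\sigma(\tau)=M')$ for $M,M'\in\cM$. We use two standard facts about a finite irreducible chain watched on a subset. The restriction of $\pi$ to $\cM$ is invariant for $\widetilde P$, and
\begin{equation}\label{eq:cycle}
\pi(\sigma)=\sum_{M\in\cM}\pi(M)\,\E_M\sum_{t=1}^{\tau}\mathbf 1\{\sigma(t)=\sigma\},
\qquad\sigma\in\cI.
\end{equation}
For $M\ne M'$ the set $M\cap M'$ is not maximal. The path $M\to M\cap M'\to M'$ and the bound \eqref{eq:drop} with $D=M\setminus M'$ therefore give
\[
K^{-2}\le\widetilde P_{MM'}\,W(M\setminus M')\le J^\alpha .
\]
By \eqref{eq:ratio} with $\Omega=\cM$,
\begin{equation}\label{eq:onM}
h(M)\le J^{(\alpha+1)(m-1)}h(M'),\qquad M,M'\in\cM.
\end{equation}

An excursion from $M$ visits $\sigma$ with probability at most $q(M,M\setminus\sigma)$. Given that it does, the expected number of visits is at most $K$. So \eqref{eq:cycle} and \eqref{eq:drop} yield
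\[
\pi(\sigma)\le KJ^\alpha\sum_{M\in\cM}h(M)W(M\cap\sigma)
\le J^{\alpha+1}W(\sigma)\max_{M\in\cM}h(M).
\]
With \eqref{eq:onM}, this gives $h(\sigma)\le J^{(\alpha+1)m}h(M')$ for all $\sigma\in\cI$ and $M'\in\cM$. Since all $W_i\ge1$, some $M'\in\cM$ has weight $w^*$. Proposition \ref{prop:loss} now gives $\Delta\le\log\bigl(NJ^{(\alpha+1)m}\bigr)$, and $N\le J$. For the class $\cP$, take $K=4^n$, so that $J\le2^{5n}$.
\end{proof}

\subsection{Tightness of the bound}

Our examples have large weights. The next lemma shows that their rare transitions can be ignored. Fix positive integers $u_i$, reals $v_i\ge0$ and an integer $U$, and put
\begin{equation}\label{eq:beta}
W_i=e^{\beta u_i+v_i},\qquad u(S)=\sum_{i\in S}u_i .
\end{equation}
Call a pair of distinct compatible sets $x,y$ \emph{high} if $u(x\cap y)\ge U$. Let $H$ be the graph whose edges are the high pairs and whose vertices are their endpoints.

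\begin{lemma}\label{lem:trunc}
Suppose $H$ is nonempty and connected. For each $\beta>0$ let $P$ be a $K$-regular chain with weights \eqref{eq:beta}, where $K$ does not depend on $\beta$. Let $gW$ be a positive invariant measure for the rates $P_{xy}$ restricted to the edges of $H$. Then, as $\beta\to\infty$, the distribution $\pi$ concentrates on the maximizers of $u$, and
\[
h(\sigma)/h(\sigma')=(1+o(1))\,g(\sigma)/g(\sigma'),\qquad\sigma,\sigma'\in H.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ratio}, the ratios of $h$ are at most $K^{2N}$. This gives the first assertion.

In the formula \eqref{eq:tree} for $h$, a tree $T$ contributes $\Theta(e^{\beta u(T)})$ for every root, where $u(T)=\sum_{\{x,y\}\in T}u(x\cap y)$. Call $T$ good if its high edges form a spanning tree of $H$. If $T$ is not good, some high pair joins two components of the forest that these edges form on $H$. The cycle which this pair closes in $T$ contains an edge that is not high. Exchanging the two raises $u(T)$ by at least one. Hence the trees that are not good contribute a fraction $O(e^{-\beta})$ of the sum.

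A good tree consists of a spanning tree of $H$ and an independently chosen forest attaching the other states to $H$. For a root in $H$, the orientation of this forest does not depend on the root. So the sum over good trees is the sum \eqref{eq:tree} for $H$, times a factor that does not depend on the root.
\end{proof}

We now build a graph in which the high pairs link all the maximal independent sets in one long path, and then push the chain along it. The path is the Gray code of the Chinese rings puzzle. Exponentially long reconfiguration paths between independent sets are known; see \cite{BDPT}. Nested time scales were used by Owen and Horowitz \cite{OH} to obtain exponential sensitivity in kinetic schemes with freely chosen rates. Here the time scales have to come from the graph and the node weights.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $n\ge3k+2$. There are an $n$-node graph with $m=2^{k+1}$, weights $W_i\ge1$ and a chain in $\cP$ such that
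\[
\Delta\ge n(n-3k-1)\,m/24 .
\]
Consequently, for $4\le m_0\le2^{n/4}$, the supremum of $\Delta$ over all weights, chains in $\cP$ and $n$-node graphs with $m\le m_0$ is $\Theta(n^2m_0)$, with absolute constants. Without the restriction on $m$, the supremum is $\Omega(n2^{n/3})$.
\end{theorem}

\begin{proof}
\emph{The graph.} Put $r=n-3k-1$. The nodes are $(i,0)$ and $(i,1)$ for $1\le i\le k$, the nodes $c_1,\dots,c_{k+1}$, and a set $R$ of $r$ further nodes. Join $(i,0)$ to $(i,1)$. Join each $c_j$ to the other $c$'s, to all of $R$, to $(i,1)$ for every $i<j$, and to $(j,0)$ if $j\le k$.

For $x\in\{0,1\}^k$, let $[x]=\{(i,x_i):1\le i\le k\}$. Let $j(x)$ be the position of the first $1$ in $x$, with $j(0)=k+1$. Then $[x]\cup\{c_j\}$ is independent exactly when $j=j(x)$. An independent set contains at most one $c_j$, and this node is adjacent to at most one of $(i,0),(i,1)$. So every maximal set contains some $[x]$, and the maximal sets are
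\[
R_x=[x]\cup R,\qquad C_x=[x]\cup\{c_{j(x)}\},\qquad x\in\{0,1\}^k.
\]
Thus $m=2^{k+1}$. In \eqref{eq:beta} take
\[
u_{(i,b)}=ir,\qquad u_{c_j}=r\min\{j+1,k+1\},\qquad u\equiv1\text{ on }R,\qquad U=rk(k+1)/2,
\]
so that $u([x])=U$ for all $x$. Let $v$ equal $L=rn2^{k-2}\log2$ at $c_{k+1}$, and $0$ elsewhere.

\smallskip
\emph{The high pairs.} The \emph{block} of $M\in\cM$ is $\{\sigma\subset M:u(\sigma)\ge U\}$. Every high pair lies in a block. Each block is connected in $H$, since its other members form high pairs with $M$. The blocks of $M\ne M'$ meet if and only if $u(M\cap M')\ge U$. Since
\[
u([x]\cap[y])=U-r\sum_{i:\,x_i\ne y_i}i,
\]
this happens in exactly three cases:
\begin{itemize}
\item[$\circ$] $R_x$ and $C_x$;
\item[$\circ$] $R_x$ and $R_y$, where $x,y$ differ only in position $1$;
\item[$\circ$] $C_x$ and $C_y$, where $j(x)=j(y)<k$ and $x,y$ differ only in position $j(x)+1$.
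\end{itemize}
For the third case, note that $j(x)=j(y)$ forces $x$ and $y$ to agree up to that position. In each case $u(M\cap M')=U$, so $M\cap M'$ is the only shared state.

The reflected Gray code lists $\{0,1\}^k$ as $x^0=0,x^1,\dots,x^{2^k-1}=z$, where $z=(0,\dots,0,1)$. It passes from $x^t$ to $x^{t+1}$ by changing position $1$ if $t$ is even, and position $j(x^t)+1$ if $t$ is odd. So the blocks are arranged in the order
\begin{equation}\label{eq:path}
C_{x^0},\ R_{x^0},\ R_{x^1},\ C_{x^1},\ C_{x^2},\ R_{x^2},\ \dots,\ R_z,\ C_z,
\end{equation}
and two blocks meet exactly when they are consecutive. Hence $H$ is connected, and every shared state is a cut vertex of $H$.

\smallskip
\emph{The chain.} Set $p(\sigma,\sigma')=2^{-n}$ if $[x^t]\subset\sigma\subset R_{x^t}$ for some odd $t$ and $\emptyset\ne\sigma'\setminus\sigma\subset R$. Set $p(\sigma,\sigma')=1$ for all other compatible pairs. With $g$ as in Lemma \ref{lem:trunc}, put $f(\sigma)=g(\sigma)/Z_\sigma$. Then $fW$ is invariant for the rates $p(\sigma,\sigma')/W(\sigma\setminus\sigma')$ on $H$. The net flow from a cut vertex into either side of it is zero. So $fW$ is invariant within each block separately.

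In a block other than $R_{x^t}$ with $t$ odd, we have $p\equiv1$. Then $W$ satisfies detailed balance, so $f$ is constant on the block.

Now let $x=x^t$ with $t$ odd. The block of $R_x$ consists of the sets $[x]\cup S$ with $S\subset R$, and the state $R_x\setminus\{(1,x_1)\}$ that it shares with the previous block. Within the block, this last state is joined only to $R_x$, with $p=1$ in both directions. So $f$ takes the value $f(R_x)$ there.

Let $S\subset R$ with $s=|R\setminus S|\ge1$. The total rate out of $[x]\cup S$ within the block is $2^{-n}(2^s-1)+O(e^{-\beta})$, which is at most $2^{s-n}$ for large $\beta$. For $i\in R\setminus S$, the flow in from $[x]\cup S\cup\{i\}$ is $W([x]\cup S)\,f([x]\cup S\cup\{i\})$. Balance therefore gives
\[
f([x]\cup S)\ge2^{n-s}f([x]\cup S\cup\{i\}).
\]
Iterating, and using $r+1\le n$, we get
\[
f([x])\ge2^{rn-r(r+1)/2}f(R_x)\ge2^{rn/2}f(R_x).
\]
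The state $[x]$ is shared with the next block. There are $2^{k-1}$ odd values of $t$, so along \eqref{eq:path} we obtain $f(C_z)\ge e^Lf(C_0)$.

\smallskip
\emph{The loss.} The only maximizers of $u$ are $C_0$ and $C_z$, and $w(C_0)=w(C_z)+L$. Also, $Z_M\to1$ for every $M\in\cM$. Lemma \ref{lem:trunc} gives $\pi(C_z)\ge(1-o(1))\pi(C_0)$ and $\pi(C_0)+\pi(C_z)\to1$. As $\Delta\ge L\pi(C_z)$,
\[
\liminf_{\beta\to\infty}\Delta\ \ge\ \frac L2=\frac{\log2}{16}\,nrm>\frac{nrm}{24}.
\]
This proves the first statement. For the second, take $k+1=\lfloor\log_2m_0\rfloor$. Then $m_0/2\le m\le m_0$ and $r\ge n/4$, and Theorem \ref{thm:upper} supplies the matching upper bound. For the third, take $k=\lfloor(n-2)/3\rfloor$.
\end{proof}

\subsection{Mixing time}

The doubly exponential factor in the mixing bound of \cite{SS10} comes from a lower bound on $\pi$. A Doeblin-type argument needs no information about $\pi$.

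\begin{theorem}\label{thm:mix}
Let $\kappa=\min\{\alpha,n-\alpha\}\le\lfloor n/2\rfloor$. Every $K$-regular chain satisfies
\[
\|P^*\|\le1-\frac1{8K^3W_{\max}^{\kappa}} .
\]
In particular, every chain in $\cP$ has relaxation time at most $2^{6n+3}W_{\max}^{\kappa}$.
\end{theorem}

\begin{proof}
Fix $M\in\cI$ with $|M|=\alpha$. Every $\sigma\in\cI$ has $|\sigma\setminus M|\le\kappa$. The path $\sigma\to\sigma\cap M\to M$ shows that
\[
P^2_{\sigma M}\ge\delta:=K^{-2}W_{\max}^{-\kappa}.
\]
Let $f$ have mean zero and norm one in $L^2(\pi)$. Run the chain in stationarity, and put $\mathcal E=\E[(f(\sigma(0))-f(\sigma(1)))^2]$. Then
\[
\delta\le\delta\sum_\sigma\pi(\sigma)(f(\sigma)-f(M))^2
\le\E[(f(\sigma(0))-f(\sigma(2)))^2]\le4\mathcal E .
\]
Next, $1-\|Pf\|^2$ is the mean conditional variance of $f(\sigma(1))$ given $\sigma(0)$. Keeping only the terms with $x=\sigma$ or $y=\sigma$, and using $P_{\sigma\sigma}\ge1/K$, we get
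\[
1-\|Pf\|^2=\frac12\sum_{\sigma,x,y}\pi(\sigma)P_{\sigma x}P_{\sigma y}(f(x)-f(y))^2
\ge\frac{\mathcal E}{K}\ge\frac\delta{4K}.
\]
So $\|Pf\|\le1-\delta/(8K)$. The operators $P$ and $P^*$ are adjoint on the functions of mean zero, so they have the same norm there.
\end{proof}

Theorem \ref{thm:algo}(c) below shows that the exponent $\kappa$ cannot be lowered in general, and that a factor exponential in $n$ is needed even when $W_{\max}=1$.

\subsection{Relation to the algorithm}\label{sec:relation}

The analysis in \cite{SS10} treats the chain of the algorithm as non-reversible. It is in fact reversible. Its stationary law, in part (a) below, is in substance a case of the product formula of Jiang and Walrand \cite[Theorem 1]{JW}, who studied CSMA with collisions and bounded packet lengths. The link is to count the silent slot after a transmission as part of that transmission. We verify the law directly, and then solve the extremal problem for the loss. The complete bipartite graphs in part (c) are familiar examples of slow mixing for collision-free CSMA \cite{ZBL}.

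\begin{theorem}\label{thm:algo}
The chain of Section \ref{sec:algo} belongs to $\cP$ and has the following properties.
\begin{itemize}
\item[(a)] It is reversible, with $\pi(\sigma)\propto2^{-|\Gamma(\sigma)|}W(\sigma)$.
\item[(b)] For $n\ge2$, the maximum of $\Delta$ over all $n$-node graphs and all weights $W_i\ge1$ is the positive root $\ell_n$ of
\[
\ell\,e^{\ell+1}=B_n:=2^{n-2}(2^{n-1}+1).
\]
It is attained on the star, and $\ell_n=n\log4-\log n+O(1)$.
\item[(c)] On the complete bipartite graph with sides of sizes $s$ and $n-s$, where $1\le s\le n/2$, and with all weights equal to $W_{\max}$,
\[
\|P^*\|\ge1-2(1+W_{\max})^{-s}.
\]
For this graph $\kappa=s$.
\end{itemize}
\end{theorem}

\begin{proof}
The set $A$ of attempting nodes is a uniform subset of $F(\sigma)$, and the nodes that join are $\iso(A)$. So only compatible moves occur. Let $\sigma,\sigma'$ be compatible. Then $\iso(A)=\sigma'\setminus\sigma$ if and only if $A=(\sigma'\setminus\sigma)\cup D$, where $D\subset F(\sigma\cup\sigma')$ and $\iso(D)=\emptyset$. Let $c(\sigma\cup\sigma')$ be the number of such sets $D$, including $D=\emptyset$. Then
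\begin{equation}\label{eq:kernel}
P_{\sigma\sigma'}=\frac{c(\sigma\cup\sigma')}{2^{|F(\sigma)|}}
\prod_{i\in\sigma\setminus\sigma'}\frac1{2W_i}
\prod_{i\in\sigma\cap\sigma'}\Bigl(1-\frac1{2W_i}\Bigr).
\end{equation}
Since $|\sigma|+|F(\sigma)|\le n$, this has the form \eqref{eq:class} with $Z_\sigma=1$.

\smallskip
(a) As $|\sigma|+|F(\sigma)|=n-|\Gamma(\sigma)|$, formula \eqref{eq:kernel} gives
\[
2^{n-|\Gamma(\sigma)|}W(\sigma)P_{\sigma\sigma'}=c(\sigma\cup\sigma')\prod_{i\in\sigma\cap\sigma'}(2W_i-1).
\]
The right side is symmetric in $\sigma$ and $\sigma'$, which proves detailed balance.

\smallskip
(b) Choose $M\in\cM$ of weight $w^*$. Then $|\Gamma(M)|=n-|M|$, so in Proposition \ref{prop:loss}
\[
B=2^{n-|M|}\sum_{\sigma\ne M}2^{-|\Gamma(\sigma)|}.
\]
We show that $B\le B_n$, in three cases.
\begin{itemize}
\item[$\circ$] $G$ has no edges. Then $B=2^n-1$, and $B_n-B=(2^n-2)(2^n-4)/8\ge0$.
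\item[$\circ$] $M=\{i\}$. Then $i$ is adjacent to all other nodes. Every other nonempty $\sigma\in\cI$ avoids $i$ and has $i\in\Gamma(\sigma)$. So $B\le2^{n-1}\bigl(1+(2^{n-1}-1)/2\bigr)=B_n$, with equality for the star centered at $i$.
\item[$\circ$] $|M|\ge2$ and $G$ has an edge $ij$. An independent set contains at most one of $i,j$, and if it contains one then $|\Gamma(\sigma)|\ge1$. So the sum is at most $2^{n-2}(1+\frac12+\frac12)$, and $B\le2^{2n-3}\le B_n$.
\end{itemize}
Hence $\Delta\le\ell_n$. On the star, give the center $i$ the weight $e^{\ell_n+1}$ and every leaf the weight $1$. All states other than $\{i\}$ have $w=0$, and the odds against $\{i\}$ are $B_ne^{-\ell_n-1}=\ell_n$. So $\Delta=(\ell_n+1)\cdot\ell_n/(1+\ell_n)=\ell_n$. The asymptotic form follows from $\ell_n+\log\ell_n=n\log4+O(1)$.

\smallskip
(c) Let $S$ be the family of nonempty subsets of a side of size $s$. By (a),
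\[
\pi(S)=\pi(\emptyset)\,2^{s-n}\bigl((1+W_{\max})^s-1\bigr).
\]
The corresponding family for the other side has at least this mass, so $\pi(S)\le1/2$. The chain can leave $S$ only for $\emptyset$. By reversibility, the flow out of $S$ is $\Phi=\pi(\emptyset)(2^s-1)2^{-n}$. Therefore
\[
\frac{\Phi}{\pi(S)}=\frac{1-2^{-s}}{(1+W_{\max})^s-1}\le(1+W_{\max})^{-s},
\]
where the inequality uses $W_{\max}\ge1$. With $f=\mathbf 1_S-\pi(S)$,
\[
\|P^*\|\ge\frac{\langle f,Pf\rangle_\pi}{\langle f,f\rangle_\pi}
=1-\frac{\Phi}{\pi(S)(1-\pi(S))}\ge1-2(1+W_{\max})^{-s}.\qedhere
\]
\end{proof}

The same method applies to the chain of \cite[Section 4.1]{SST}, where a node is silenced by any transmission of a neighbor, successful or not. Its state can be taken to be the set $A\subset V$ of transmitting nodes, and the schedule is $\sigma=\iso(A)$. In the next slot, each $i\in\iso(A)$ transmits with probability $1-1/W_i$, each node of $F(A)$ transmits with probability $1/2$, and the other nodes are silent.

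\begin{proposition}\label{prop:sst}
This chain is reversible, with $\pi(A)\propto2^{|F(A)|}W(\iso(A))$. For every graph and all weights $W_i\ge1$, its weight loss is at most $n\log3$.
\end{proposition}

\begin{proof}
The move $A\to A'$ has probability zero if some edge joins a node of $A$ to a node of $A'$. Otherwise $A\cap A'\subset\iso(A)$ and $A'\setminus A\subset F(A)$, and the probability is
\[
2^{-|F(A)|}\,W(\iso(A))^{-1}\prod_{i\in A\cap A'}(W_i-1).
\]
This gives detailed balance, and every state communicates with $\emptyset$. Apply Proposition \ref{prop:loss} with $h(A)=2^{|F(A)|}$ and a set $M\in\cM$ of weight $w^*$. Here $h(M)=1$, so $1+B\le\sum_A2^{n-|A|}=3^n$.
\end{proof}

\subsection{One asymmetric collision}

The chain of Theorem \ref{thm:lower} uses global information. We finish by showing that exponential loss can also come from a single local change to the algorithm. Say that node $i$ \emph{captures} its neighbor $j$ if an attempt by $j$ does not spoil an attempt by $i$. An attempt by $i$ still spoils one by $j$, and all other rules of Section \ref{sec:algo} stay the same.

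The resulting chain is in $\cP$, with $Z_\sigma=1$. Indeed, the joining nodes still form an independent subset of $F(\sigma)$, and each such subset has probability at least $2^{-|F(\sigma)|}$. The graph below is made of complements of cycles; complements of paths are used in a similar way in \cite{BDPT}.

\begin{theorem}\label{thm:capture}
Let $k\ge2$ and $n=8k+4$. There are an $n$-node graph of maximum degree at most $9$, weights $W_i\ge1$ and one edge such that the algorithm with capture on that edge has $\Delta\ge2^{k-4}=2^{(n-36)/8}$.
\end{theorem}

\begin{proof}
\emph{The graph.} There are layers $j=0,\dots,k$. Layer $j<k$ has the nodes $(j,b)$ with $b\in\mathbb Z_8$, and layer $k$ has those with $b\in\{0,1,2,3\}\subset\mathbb Z_8$. Two distinct nodes of one layer are adjacent unless their labels differ by $\pm1$. In addition, $(j+1,b)$ is adjacent to $(j,2b+4)$ and $(j,2b+5)$. All degrees are at most $5+2+2$. Let $(0,1)$ capture $(0,7)$.

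An independent set has at most two nodes in each layer. If it has two in layer $j$, their labels are $a_j$ and $a_j+1$ for some $a_j$. The pair $\{a,a+1\}$ in layer $j+1$ leaves exactly the labels $2a,\dots,2a+3$ available in layer $j$. So the independent sets of size $2k+2$, which we call \emph{full}, correspond to the strings $d\in\{0,1,2\}^{k+1}$ through
\[
a_k=d_k,\qquad a_j\equiv2a_{j+1}+d_j\pmod 8\quad(j<k).
\]
Put $X(d)=\sum_jd_j2^j$, so that $X(d)\equiv a_0\pmod8$.

Two full sets differ by the exchange of one node exactly when one $a_j$ changes by $\pm1$. If $j=0$, then $d_0$ and $X$ change by $\pm1$. If $j\ge1$, then $d_j$ changes by $\pm1$, $d_{j-1}$ changes by $\mp2$, and $X$ does not change. From any $d\ne0$, such an exchange can lower the nonzero digit of least index, and this decreases $\sum_jd_j3^j$. Hence exchanges connect all full sets.

\smallskip
\emph{The high pairs.} In \eqref{eq:beta} take $u\equiv1$ and $U=2k+1$. Let $v$ equal $L=2^{k-2}\log2$ at $(k,0)$, and $0$ elsewhere. A high pair consists of a full set $\sigma$ and a set $\rho=\sigma\setminus\{i\}$, so $H$ is connected. With $\theta=\prod_{l\in\rho}(1-1/(2W_l))$,
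\[
P_{\sigma\rho}=\frac\theta{2W_i},\qquad P_{\rho\sigma}=\theta\,q(\rho,i),
\]
where $q(\rho,i)$ is the probability that $i$ joins when the schedule is $\rho$.

The set $\rho$ has a single node $(j,b)$ in one layer, and $F(\rho)\subset\{(j,b-1),(j,b+1)\}$. If both of these nodes are free, each joins with probability $1/4$, with one exception. For $(j,b)=(0,0)$, the node $(0,1)$ joins with probability $1/2$. This exception is exactly the exchange that raises $X$ from $7$ to $0$ modulo $8$. Therefore
\[
g(\sigma)=2^{\lfloor X(d)/8\rfloor}\quad\text{for full }\sigma,\qquad
g(\rho)=\frac{g(\rho\cup\{i\})}{2q(\rho,i)}
\]
is well defined: the value $g(\rho)$ is the same for each $i\in F(\rho)$. By construction, $gW$ satisfies detailed balance on $H$.

\smallskip
\emph{The loss.} A full set contains $(k,0)$ exactly when $d_k=0$. Changing $d_k$ from $0$ to $2$ raises $X$ by $2^{k+1}$. It thus multiplies $g$ by $e^L$ and divides $W$ by $e^L$. By Lemma \ref{lem:trunc}, $\pi$ concentrates on the full sets, and those with $d_k=0$ have mass at most $1/2+o(1)$. The other full sets have weight at most $w^*-L$. So $\liminf_{\beta\to\infty}\Delta\ge L/2>2^{k-4}$.
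\end{proof}

Without capture, the same graph and weights have loss at most $\ell_n\le n\log4$, by Theorem \ref{thm:algo}(b).

\begin{thebibliography}{10}

\bibitem{AT}
V.~Anantharam and P.~Tsoucas.
A proof of the Markov chain tree theorem.
\emph{Statistics \& Probability Letters}, 8(2):189--192, 1989.

\bibitem{BDPT}
N.~Bousquet, B.~Durain, T.~Pierron, and S.~Thomass\'e.
Extremal independent set reconfiguration.
arXiv:2301.02020, 2023.

\bibitem{GS}
J.~Ghaderi and R.~Srikant.
On the design of efficient CSMA algorithms for wireless networks.
arXiv:1003.1364, 2010.

\bibitem{JW}
L.~Jiang and J.~Walrand.
Approaching throughput-optimality in distributed CSMA scheduling algorithms with collisions.
arXiv:1011.3594, 2010.

\bibitem{MM}
J.~W. Moon and L.~Moser.
On cliques in graphs.
\emph{Israel Journal of Mathematics}, 3:23--28, 1965.

\bibitem{OH}
J.~A. Owen and J.~M. Horowitz.
Size limits sensitivity in all kinetic schemes.
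arXiv:2112.07777, 2021.

\bibitem{RSS09}
S.~Rajagopalan, D.~Shah, and J.~Shin.
Network adiabatic theorem: an efficient randomized protocol for contention resolution.
In \emph{Proceedings of ACM SIGMETRICS/Performance}, pages 133--144, 2009.

\bibitem{SS10}
D.~Shah and J.~Shin.
Efficient queue-based CSMA with collisions.
arXiv:1003.2749, 2010.

\bibitem{SST}
D.~Shah, J.~Shin, and P.~Tetali.
Efficient distributed medium access.
arXiv:1104.2380, 2011.

\bibitem{ZBL}
A.~Zocca, S.~C. Borst, and J.~S.~H. van Leeuwaarden.
Mixing properties of CSMA networks on partite graphs.
arXiv:1209.2859, 2012.

\end{thebibliography}

\end{document}
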